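# Consistency of Matérn Gaussian Process Regression on Arbitrary Dense Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression, or kriging, is widely used to predict spatial fields, emulate simulators, and tune learning algorithms. In these tasks the observation sites often cluster, and the smoothness of the kernel is a guess. Yet existing guarantees for functions outside the reproducing kernel Hilbert space (RKHS) require well-separated sites. Vazquez and Bect (2010) asked which functions kriging recovers on *every* dense design. For each Matérn kernel in dimension $d\ge2$, with RKHS $H^s$, we determine whether any larger Sobolev space $H^t$ has this property. One does if and only if $s<3/2$. For all other Matérn kernels, arbitrarily slight misspecification can make predictions diverge as exact data accumulate. We also show that almost every draw from the correctly specified prior has a dense design on which kriging diverges. Finally, for $s>3/2$, we prove that the mesh-ratio factor in the standard misspecified error bound is sharp.

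## 1 INTRODUCTION

Gaussian process regression predicts an unknown function from its values at scattered sites. Geostatisticians use it to map environmental fields (Stein, 1999), engineers use it in place of expensive simulators (Sacks et al., 1989), and machine learning practitioners use it to choose hyperparameters (Snoek et al., 2012). A Matérn kernel is a common choice, and there is rarely a reason to believe that the unknown function lies in its RKHS. There is also little reason to expect evenly spread sites: measurements follow roads and ship tracks, and sequential designs return to interesting regions.

Current theory handles either difficulty alone. If the function lies in the RKHS, kriging converges on every dense design. If the function is rougher, the *escape theorem* of Narcowich et al. (2006) gives optimal rates, provided the *mesh ratio* stays bounded. The mesh ratio compares the largest gap in the design with the smallest distance between sites. This theorem and its relatives underlie much of the theory of misspecified Gaussian processes (Kanagawa et al., 2020; Teckentrup, 2020; Tuo and Wang, 2020; Wynne et al., 2021). It gives no information when sites cluster strongly.

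Whether the two difficulties can be handled together is an old question. Yakowitz and Szidarovszky (1985) claimed consistency for all continuous functions. Vazquez and Bect (2010) found a gap in that argument. As their Problem 2, they asked for the set of functions on which kriging is consistent for every design. To our knowledge, it has remained open whether, for Matérn kernels in several variables, this set contains any Sobolev space larger than the RKHS.

We settle that question. After fixing notation (Section 2), we define the consistency requirement (Section 3). We then show that no larger Sobolev space meets it when $d\ge3$, or when $d=2$ and the Matérn smoothness is at least $1/2$ (Section 4). The failure persists with noise, regularization, and i.i.d. sites. In the same section we give a smoothness condition that each individual function must satisfy, show that prior draws fail, and find the exact cost of clustering. We then prove that the remaining Matérn kernels do tolerate some misspecification on every design (Section 5). Appendix A covers other related work, and Appendix B contains the proofs.

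## 2 KRIGING WITH A MATÉRN KERNEL

Throughout, $d\ge2$, functions are real-valued, and $\Omega=[-1,1]^d$. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The Sobolev space $H^t=H^t(\mathbb R^d)$ has norm
$$\|u\|_t^2=(2\pi)^{-d}\int\langle\omega\rangle^{2t}|\hat u(\omega)|^2\,d\omega .$$
For $t>d/2$ its elements are continuous. We write $C^\beta$ for the Hölder space of order $\beta$.

**Assumption 1 (Matérn Kernel).** *For some $\nu>0$ and $s=\nu+d/2$,*
$$k(x,y)=k_x(y)=(2\pi)^{-d}\int e^{i\omega\cdot(y-x)}\langle\omega\rangle^{-2s}\,d\omega .$$

We take Assumption 1 in all results. The RKHS of $k$ is $H^s$, and $k_x$ is real analytic away from $x$. Changing the length scale amounts to changing the size of $\Omega$, which affects only constants.

**Definition 1 (Kriging Predictor).** *For a finite set $X$, let $I_Xf$ be the element of $\operatorname{span}\{k_p:p\in X\}$ that agrees with $f$ on $X$.*

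The function $I_Xf$ is the posterior mean given exact observations on $X$. It is also the interpolant of least $H^s$ norm. On $H^s$, the map $I_X$ is an orthogonal projection.

## 3 WE ASK FOR CONSISTENCY ON EVERY DESIGN

If observations come arbitrarily close to a test point, we would like the prediction there to approach the truth, wherever the other observations fall.

**Definition 2 (Consistency on Every Design).** *Let $\mathcal G$ be the set of functions $f:\mathbb R^d\to\mathbb R$ such that, for every sequence $(x_i)$ and every $x$ in its closure,*
$$I_{X_n}f(x)\to f(x),\qquad X_n=\{x_1,\dots,x_n\}.$$

This is the set in Problem 2 of Vazquez and Bect (2010). They require the posterior variance at $x$ to vanish, which by their Proposition 1 is equivalent here to $x$ lying in the closure. They observe that $H^s\subset\mathcal G$.

**Why the Sobolev scale.** The usual model of misspecified smoothness is $f\in H^t$ with $d/2<t<s$. Such a function is Hölder continuous, so reporting the nearest observation is already consistent on every design. Any failure of kriging on $H^t$ is therefore a failure of the method. We ask whether $H^t\subset\mathcal G$ for at least one $t<s$.

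## 4 KRIGING IS INCONSISTENT UNDER SLIGHT MISSPECIFICATION

**No Larger Sobolev Space Works.** Our first result covers every $\nu$ when $d\ge3$, and $\nu\ge1/2$ when $d=2$.

**Theorem 1 (Divergence Just Outside the RKHS).** *Let $s\ge3/2$, and let $x\in\Omega$ have nonzero last coordinate. There are a sequence of distinct sites, dense in $\Omega$, and a compactly supported function $f$ such that:*

1. *$f\in H^t$ for every $t<s$, and $f\in C^\beta$ for every $\beta<s-1/2$;*
2. *$f$ vanishes in a neighborhood of $x$;*
3. *$\limsup_n I_{X_n}f(x)=\infty$.*

*Suppose further that $s>3/2$, and that $\mathcal B$ is a Banach space, continuously embedded in $C(\Omega)$, for which restriction $H^s\to\mathcal B$ is compact. Then the sites and $f$ can be chosen so that also $f|_\Omega\in\mathcal B$.*

See Appendix B.3 for the proof. The last claim rules out even a logarithmic relaxation of the RKHS smoothness.

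For intuition, put sites at spacing $\delta$ on a piece of a hyperplane, and lift some of them by a height $\tau$. Suppose $f$ has a small bump at each lifted site. The data then have two explanations: fine-scale bumps, or a slope across the hyperplane. Bumps of size $\tau$ have RKHS norm of order $\tau\delta^{1/2-s}$, while a unit slope has norm of order one. So at $\tau\approx\delta^{s-1/2}$, kriging attributes a fixed share of the data to a slope and extrapolates it. This picture needs $\tau$ to be small relative to $\delta$, which is the source of the threshold $s=3/2$.

**Regularization and Random Sites Do Not Remove the Failure.** Let $Y_i=f(S_i)+\epsilon_i$, where $S_i\sim P$ are i.i.d. The noise is i.i.d., integrable, centered, and independent of the sites. Kernel ridge regression is
$$\hat f_n=\arg\min_{u\in H^s}\ \frac1n\sum_{i\le n}(Y_i-u(S_i))^2+\lambda_n\|u\|_s^2 .$$
The choice $\lambda_n=\sigma^2/n$ gives the posterior mean with noise variance $\sigma^2$.

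**Corollary 1 (Divergence of Kernel Ridge Regression).** *Take $f$ and $x$ from Theorem 1. For every such noise law and every positive sequence $\lambda_n\to0$, there is a distribution $P$ with support $\Omega$ such that $\hat f_n(x)\to\infty$ in probability along a subsequence.*

**Every Sufficiently Rough Function Fails.** Theorem 1 constructs a bad function. For $\nu>1$, we can instead start from the function.

**Theorem 2 (A Necessary Condition for Consistency).** *Let $\nu>1$, and let $f\in\mathcal G$ be continuous. Then the restriction of $f$ to every hyperplane lies locally in $H^t(\mathbb R^{d-1})$ for every $t<s-1/2$.*

We prove Theorem 2 in Appendix B.4. The exponent cannot be raised, because the restrictions of RKHS functions are exactly $H^{s-1/2}(\mathbb R^{d-1})$. As an example, take the popular choice $\nu=5/2$. The function $f(y)=|y_1|^3$ is outside $\mathcal G$ as soon as $d\ge4$. For $d=10$, so is $|y_1|^5$.

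**Draws From the Prior Fail.** For a fixed design and test point, martingale convergence shows that kriging is consistent for almost every draw from the prior. Vazquez and Bect (2010, Theorem 1) conclude from this argument that almost every draw lies in $\mathcal G$. However, the exceptional null set depends on the design, and the conclusion does not hold.

**Theorem 3 (Prior Draws Are Outside $\mathcal G$).** *Let $\nu>0$, let $\xi$ be the centered Gaussian process with covariance $k$, and let $x\in\Omega$ have nonzero last coordinate. Almost surely, there is a sequence dense in $\Omega$ with $\limsup_n|I_{X_n}\xi(x)|=\infty$.*

We prove Theorem 3 in Appendix B.5. The design is chosen after seeing the draw. So selectively reporting exact measurements can move a correctly specified posterior mean arbitrarily far.

**The Exact Cost of Clustering.** The *fill distance* of $X\subset\Omega$ is $\sup_{y\in\Omega}\operatorname{dist}(y,X)$. Let $\mathcal X(h,q)$ be the designs in $\Omega$ with fill distance at most $h$ whose sites are at least $q$ apart.

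**Theorem 4 (The Mesh-Ratio Factor Is Sharp).** *Let $s>3/2$, $d/2<t\le s$, and $2\le p\le\infty$. There is $c>0$ such that, for $h\le c$ and $0<q\le ch$,*
$$\sup_{X\in\mathcal X(h,q)}\ \sup_{\|f\|_t\le1}\|f-I_Xf\|_{L^p(\Omega)}\ \asymp\ h^{\,t-d/2+d/p}\,(h/q)^{s-t}.$$
*The implied constants do not depend on $h$ or $q$.*

The upper bound is the known escape estimate, and the lower bound is our contribution. We prove both in Appendix B.6. The proof uses only that $I_X$ interpolates and is uniformly bounded on $H^s$. It therefore covers every kernel whose RKHS norm is equivalent to $\|\cdot\|_s$.

## 5 A CONSISTENT REGIME

The remaining kernels have $d=2$ and $\nu<1/2$. For them, we prove an escape theorem with no condition on the design.

**Theorem 5 (Escape Without Separation).** *Let $s<3/2$. There is $t\in(d/2,s)$ such that, for every finite $X\subset\mathbb R^d$ and every $f\in H^t$,*
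$$\|f-I_Xf\|_t\le3\|f\|_t .$$
*Consequently, $|f(x)-I_Xf(x)|\le C\operatorname{dist}(x,X)^{t-d/2}\|f\|_t$ for every $x$.*

The proof, in Appendix B.7, splits the kriging error into pieces at different scales so that each piece still vanishes on the design. Soft thresholding produces such pieces, and it preserves Sobolev regularity below order $3/2$. Theorems 1 and 5 together answer the question of Section 3.

**Corollary 2 (Dichotomy).** *There is $t\in(d/2,s)$ with $H^t\subset\mathcal G$ if and only if $d=2$ and $\nu<1/2$.*

## 6 DISCUSSION

For the commonly used Matérn kernels, robustness to misspecified smoothness depends on the design. Density of the sites is not enough, however mild the misspecification.

**Thinning.** With exact data, one can keep a maximal $h$-separated subset of a design with fill distance $h$. The escape estimate then gives the rate $h^{t-d/2+d/p}$. Theorem 4 shows that discarding these observations can improve the worst-case error by an unbounded factor.

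**What Remains Open.** We do not give a necessary and sufficient condition for an individual function to lie in $\mathcal G$. For $s\ge3/2$, our results place the critical Hölder exponent for compactly supported functions in $[s-1/2,s]$, without identifying it. For $s<3/2$, we do not identify the smallest admissible $t$.

**Designs Produced by Algorithms.** Our designs are adversarial. We do not know whether standard sequential design rules can generate such configurations.

# Appendix

## A FURTHER RELATED WORK

**Stability of Interpolation.** Hangelbroek et al. (2010) bound the Lebesgue constants of certain Sobolev kernels on manifolds, assuming a bounded mesh ratio. On the line, Shadrin (2001) gives bounds for polynomial splines that hold for every knot sequence. Our negative results use a sheet of sites and a direction transverse to it, so they need $d\ge2$.

**Other Inconsistency Results.** Buchholz (2022) and Yang (2025) show that interpolating *noisy* labels is inconsistent. In Theorems 1–4 the labels are exact, and the error is entirely bias.

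**Misspecified Ridge Regression.** Fischer and Steinwart (2020) obtain rates in strong norms under source and embedding conditions stated relative to the design distribution. Corollary 1 shows that, for $s\ge3/2$, Sobolev smoothness below $s$ and full support cannot replace such conditions.

**Techniques.** The balance $\tau=\delta^{s-1/2}$ has a counterpart for biharmonic operators on domains with oscillating boundaries, where the critical amplitude is $\delta^{3/2}$ (Arrieta and Lamberti, 2017). We combine stages by the classical gliding-hump method. Our sites approach the test point slowly while accumulating quickly elsewhere, a device that Burt et al. (2025) use against nearest-neighbor rules with a preset number of neighbors. The last step in the proof of Theorem 5 is a direct form of the extrapolation principle of Šneĭberg (1974).

## B PROOFS

We write points as $(z,a)\in\mathbb R^{d-1}\times\mathbb R$. The mirror image of $y=(z,a)$ is $y^*=(z,-a)$. The words *symmetric*, *odd*, and *even* refer to this reflection. Constants $c,C>0$ may change from line to line, and they never depend on the scale $\delta\in(0,1]$.

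### B.1 Preliminary Results

We use the following standard facts.

* **Interpolation.** For $0\le t\le r$, $\|v\|_t\le\|v\|_0^{1-t/r}\|v\|_r^{t/r}$.
* **Traces.** For $\sigma>1/2$, $\|v(\cdot,a)\|_{H^{\sigma-1/2}(\mathbb R^{d-1})}\le C\|v\|_\sigma$. Applying this to $\partial_dv$ gives, for $r>3/2$,
$$\|v(\cdot,\tau)-v(\cdot,0)\|_{L^2}\le C|\tau|\,\|v\|_r. \tag{1}$$
* **Local Sobolev embedding.** Let $\sigma>d/2$ and $0<\alpha<\min(1,\sigma-d/2)$. For balls $B_i$ of a fixed radius with bounded overlap, $\sum_i\|v\|_{C^\alpha(B_i)}^2\le C\|v\|_\sigma^2$.
* **Shannon's identity.** If $F\in L^2(\mathbb R^{d-1})$ has spectrum in $[-\pi/\delta,\pi/\delta]^{d-1}$, then $\|F\|_{L^2}^2=\delta^{d-1}\sum_{z\in\Gamma}F(z)^2$ for every translate $\Gamma$ of $\delta\mathbb Z^{d-1}$.

**Lemma 1 (Sums of Bumps).** *Fix $\psi\in C_c^\infty(\mathbb R^d)$. Let the points $p_i$ be at least $\delta/2$ apart, and let $F=\sum_ia_i\psi((\cdot-p_i)/\delta)$. For $t,\beta\ge0$,*
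$$\|F\|_t\le C\delta^{d/2-t}\|a\|_{\ell^2},\qquad\|F\|_{C^\beta}\le C\delta^{-\beta}\|a\|_{\ell^\infty}.$$

*Proof.* The supports have bounded overlap, so differentiation gives the integer orders. Interpolation gives the others. ∎

Unless stated otherwise, $\psi(0)=1$ and $\psi$ is supported in the ball of radius $1/4$. Then $F(p_i)=a_i$.

**Lemma 2 (Sampling High Frequencies).** *Let $\sigma>d/2$, $0<\alpha<\min(1,\sigma-d/2)$, and $u\in H^\sigma$. Suppose $|\hat F|\le\min(1,\delta\langle\omega\rangle)^\sigma|\hat u|$. Let $B_i$ be balls of radius $\sqrt d\,\delta$ with centers at least $\delta/2$ apart, and let $[\,\cdot\,]_{\alpha,B_i}$ be the Hölder seminorm on $B_i$. Then*
$$\sum_i\Big(\sup_{B_i}F^2+\delta^{2\alpha}[F]_{\alpha,B_i}^2\Big)\le C\delta^{2\sigma-d}\|u\|_\sigma^2,\qquad\|F(\cdot,a)\|_{L^2}^2\le C\delta^{2\sigma-1}\|u\|_\sigma^2 .$$

*Proof.* Let $v=F(\delta\,\cdot)$. We have $(1+\delta^2|\omega|^2)\min(1,\delta\langle\omega\rangle)^2\le2\delta^2\langle\omega\rangle^2$, so $\|v\|_\sigma^2\le2^\sigma\delta^{2\sigma-d}\|u\|_\sigma^2$. Apply the local embedding and the trace bound to $v$. ∎

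Given $\delta$, we split $u=u^\flat+u^\sharp$, where $u^\sharp$ carries the frequencies with $\langle\omega\rangle\ge1/\delta$. Lemma 2 applies to $F=u^\sharp$.

Fix an integer $m\ge s$ and an exponent $0<\alpha<\min(1,\nu)$. Define the finite difference
$$L_zu=\sum_{i=0}^m(-1)^i\binom mi u(z+i\delta e_1,0).$$

**Lemma 3 (A Lattice in a Hyperplane).** *Let $\Gamma$ be a translate of $\delta\mathbb Z^{d-1}$, and let $u\in H^s$.*

*(a) $\sum_{z\in\Gamma}(L_zu)^2\le C\delta^{2s-d}\|u\|_s^2$.*

*(b) For $r>3/2$ and $|\tau|\le\delta$,*
$$\sum_{z\in\Gamma}\big(u(z,\tau)-u(z,0)\big)^2\le C\Big[(|\tau|/\delta)^{2\alpha}\delta^{2s-d}+\tau^2\delta^{1-d-2(r-s)_+}\Big]\|u\|_s^2 .$$

*(c) If $u$ vanishes on $\Gamma\times\{a\}$, then $\|u(\cdot,a)\|_{L^2}\le C\delta^{s-1/2}\|u\|_s$.*

*Proof.* (a) The finite difference has a Fourier multiplier of modulus $|1-e^{i\delta\omega_1}|^m\le2^m\min(1,\delta\langle\omega\rangle)^s$. Apply Lemma 2.

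(b) The Hölder bound in Lemma 2 controls $u^\sharp$ by the first term. By Shannon's identity and (1), the sum for $u^\flat$ is at most $C\delta^{1-d}\tau^2\|u^\flat\|_r^2$. Also $\|u^\flat\|_r\le\delta^{-(r-s)_+}\|u\|_s$.

(c) On the lattice, $u^\flat=-u^\sharp$. Shannon's identity and Lemma 2 give $\|u^\flat(\cdot,a)\|_{L^2}^2\le C\delta^{2s-1}\|u\|_s^2$. Lemma 2 gives the same bound for $u^\sharp(\cdot,a)$. ∎

### B.2 One Stage of the Construction

Fix $x\in\Omega$ with $x\ne x^*$. Let $D$ be a symmetric dense subset of $\Omega\setminus\{0,x,x^*\}$. Define
$$\ell_X(f)=I_Xf(x)-I_Xf(x^*).$$
This is a finite combination of point evaluations. Its representer in $H^s$ is $I_X(k_x-k_{x^*})$.

We first show that earlier observations can be arranged so that this contrast stays sensitive to a slope at the origin.

**Lemma 4 (Nonzero Slope).** *Every finite subset of $D$ lies in a finite symmetric set $X_0\subset D$ for which*
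$$g=(\mathrm{Id}-I_{X_0})(k_x-k_{x^*})$$
*satisfies $\partial_dg(0)\ne0$. The function $g$ is odd, vanishes on $X_0$, and is smooth near $0$.*

*Proof.* Let $Y$ be the symmetrization of the given set. Put $g_p=(\mathrm{Id}-I_Y)(k_p-k_{p^*})$. Each $g_p$ is odd, because $I_Y$ commutes with reflection. If $\partial_dg_x(0)\ne0$, take $X_0=Y$.

Otherwise, consider the functions $p\mapsto g_x(p)$ and $p\mapsto\partial_dg_p(0)$. Both are real analytic on the connected set $\mathbb R^d\setminus(Y\cup\{0,x,x^*\})$. The first equals $k_x(p)$ plus a function that is smooth near $x$. The second equals $-2(\partial_dk_0)(p)$ plus a function that is smooth near $0$. If either vanished identically, then $a\mapsto k_0(ae_d)$ would be smooth near $0$. That is impossible, since its spectral density does not have all moments.

So there is $p\in D$ at which both functions are nonzero. Take $X_0=Y\cup\{p,p^*\}$. This enlarges the span by $g_p$ and by an even function, both orthogonal to the old span. Even and odd functions are orthogonal, and $\langle g_x,g_p\rangle_s=2g_x(p)$. Hence
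$$g=g_x-\frac{2g_x(p)}{\|g_p\|_s^2}\,g_p ,$$
and $\partial_dg(0)\ne0$. ∎

Exchanging $x$ and $x^*$ changes only the signs of $g$ and $\ell_X$. So we may fix $c_0>0$ and a cube $W=[-r_0,r_0]^d\subset\Omega$, disjoint from $X_0\cup\{x,x^*\}$, such that
$$c_0\le g(z,a)/a\le C\qquad\text{for }(z,a)\in W,\ a\ne0. \tag{2}$$

For a parameter $\eta>0$, set $\theta_\delta=1$ if $s>3/2$, and $\theta_\delta=\delta^{3/2-s+\eta}$ if $s\le3/2$.

**Proposition 1 (One Stage).** *Let $D$ consist of the rational points of $\Omega\setminus\{0,x,x^*\}$, and let $Y\subset D$ be finite. For all sufficiently small rational $\delta$, the following hold. The constants may depend on $Y$, $x$, and $\eta$.*

*(a) There are a finite set $X$ with $Y\subset X\subset D$, and a smooth $f$ supported in $\Omega\cap\{|y_d|\le2\delta\}$, such that $f=0$ on $Y$ and $I_Xf(x)=1$. For $t,\beta\ge0$,*
$$\|f\|_t\le C\delta^{s-t}/\theta_\delta,\qquad\|f\|_{C^\beta}\le C\delta^{s-1/2-\beta}/\theta_\delta .$$

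*(b) Taking the supremum over finite $X$ with $Y\subset X\subset D$,*
$$\mathbb E\sup_X|\ell_X(\xi)|\ge c\,\theta_\delta\,\delta^{-(d-1)/2}.$$

*Proof.* **The designs.** Take $X_0\supset Y$, $g$, and $W$ as above. Fix a closed cube $U\subset(-r_0,r_0)^{d-1}\setminus\{0\}$. Choose $T\subset\delta\mathbb Z^{d-1}$, of size $N\asymp\delta^{1-d}$, so that the blocks $\{z+i\delta e_1:0\le i\le m\}$, $z\in T$, are disjoint and lie in $U$.

Let $\kappa_0\in(0,1]$ be a constant to be chosen. Take a rational $\tau>0$ with
$$\kappa:=\tau\delta^{1/2-s}\in[\kappa_0\theta_\delta/2,\ \kappa_0\theta_\delta].$$
In both regimes of $s$, $\tau/\delta\to0$. For $\varepsilon\in\{-1,1\}^T$, let
$$X_\varepsilon=X_0\cup\{(z,\varepsilon_z\tau):z\in T\}\cup\{(z+i\delta e_1,0):z\in T,\ 1\le i\le m\}.$$
Put $a^\varepsilon_z=g(z,\varepsilon_z\tau)$. By (2), $c_0\tau\le\varepsilon_za_z^\varepsilon\le C\tau$. Define
$$f_\varepsilon=\sum_{z\in T}a_z^\varepsilon\,\psi\big((\cdot-(z,\varepsilon_z\tau))/\delta\big).$$
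For small $\delta$, the function $f_\varepsilon$ is supported in $W$ and agrees with $g$ on $X_\varepsilon$. Write $w_\varepsilon=I_{X_\varepsilon}f_\varepsilon=I_{X_\varepsilon}g$. Lemma 1 gives
$$\|f_\varepsilon\|_t\le C\kappa\delta^{s-t},\qquad\|f_\varepsilon\|_{C^\beta}\le C\kappa\delta^{s-1/2-\beta},\qquad\|w_\varepsilon\|_s\le C\kappa. \tag{3}$$

**The interpolant oscillates at scale $\delta$.** The function $w_\varepsilon$ vanishes at the unlifted sites, so $L_zw_\varepsilon=w_\varepsilon(z,0)$ for $z\in T$. Write $Lw=(L_zw)_{z\in T}$. Apply Lemma 3(b) at heights $\pm\tau$, and use (3) and the identity $\kappa^2\delta^{2s-d}=\tau^2\delta^{1-d}$. We get
$$\|Lw_\varepsilon-a^\varepsilon\|_{\ell^2}^2\le C\tau^2N\Big[(\tau/\delta)^{2\alpha}+\kappa^2\delta^{-2(r-s)_+}\Big],$$
where $C$ does not depend on $\kappa_0$ or $\varepsilon$.

If $s>3/2$, take $r=s$ and $\kappa_0$ small. If $s\le3/2$, take $r=3/2+\eta/2$ and $\kappa_0=1$, so that the second term in brackets is at most $\delta^\eta$. In either case, for small $\delta$ and all $\varepsilon$,
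$$\|Lw_\varepsilon-a^\varepsilon\|_{\ell^2}\le\tfrac12c_0\tau\sqrt N. \tag{4}$$

**Part (a).** Fix any $\varepsilon$. By (4) and Lemma 3(a),
$$\|w_\varepsilon\|_s\ge c\,\delta^{d/2-s}\tau\sqrt N\ge c\kappa .$$
The function $w_\varepsilon$ vanishes on $X_0$ and is an orthogonal projection of $g$. Therefore
$$w_\varepsilon(x)-w_\varepsilon(x^*)=\langle w_\varepsilon,g\rangle_s=\|w_\varepsilon\|_s^2\ge c\kappa^2 .$$
So $|w_\varepsilon|\ge c\kappa^2/2$ at $x$ or at $x^*$. Reflect both $X_\varepsilon$ and $f_\varepsilon$ if necessary, so that this happens at the original test point. Divide $f_\varepsilon$ by the predicted value there, and apply (3).

**Part (b).** Let $Z_\varepsilon=\ell_{X_\varepsilon}(\xi)$. The representer of $\ell_{X_\varepsilon}$ is $w_\varepsilon+I_{X_0}(k_x-k_{x^*})$. By Lemma 3(a),
$$\mathbb E(Z_\varepsilon-Z_{\varepsilon'})^2=\|w_\varepsilon-w_{\varepsilon'}\|_s^2\ge c\,\delta^{d-2s}\|Lw_\varepsilon-Lw_{\varepsilon'}\|_{\ell^2}^2 .$$
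The Sudakov–Fernique inequality states that, of two finite centered Gaussian families, the one with larger increment variances has the larger expected maximum (Adler and Taylor, 2007). So for a standard Gaussian vector $\zeta\in\mathbb R^T$,
$$\mathbb E\max_\varepsilon Z_\varepsilon\ge c\,\delta^{d/2-s}\,\mathbb E\max_\varepsilon\langle Lw_\varepsilon,\zeta\rangle .$$
Choose $\varepsilon=\operatorname{sign}\zeta$. By (4), the last expectation is at least
$$c_0\tau\,\mathbb E\big(\|\zeta\|_{\ell^1}-\tfrac12\sqrt N\|\zeta\|_{\ell^2}\big)\ge c_0\tau N\big(\sqrt{2/\pi}-\tfrac12\big).$$
Finally, $\delta^{d/2-s}\tau N\asymp\kappa\delta^{-(d-1)/2}$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Enumerate the set $D$ of Proposition 1. We construct increasing finite sets $X^{(j)}\subset D$ and smooth functions $f_j$, starting from $X^{(0)}=\emptyset$.

At stage $j$, let $Y$ consist of $X^{(j-1)}$ and the $j$th point of $D$. Put
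$$t_j=s-2^{-j},\qquad\eta=2^{-j-1},\qquad M_j=j+\|k_x\|_s\,\|f_1+\dots+f_{j-1}\|_s .$$
Since $s\ge3/2$, we have $\delta^{s-t_j}/\theta_\delta\to0$. Apply Proposition 1(a) with small $\delta$, and multiply the function by $M_j$. This gives $X^{(j)}\supset Y$ and a function $f_j$, vanishing on $Y$ and supported in $\Omega\cap\{|y_d|\le|x\cdot e_d|/2\}$, with
$$I_{X^{(j)}}f_j(x)=M_j,\qquad\|f_j\|_{t_j}+\|f_j\|_{C^{t_j-1/2}}\le2^{-j}.$$

The sum $f=\sum_jf_j$ has properties 1 and 2. The terms after $f_j$ vanish on $X^{(j)}$. The terms before $f_j$ change the prediction at $x$ by at most $M_j-j$, because $I_{X^{(j)}}$ is a contraction on $H^s$. So $I_{X^{(j)}}f(x)\ge j$. Listing the new sites stage by stage gives a dense sequence with property 3.

If $s>3/2$, the functions in Proposition 1(a) are bounded in $H^s$ and tend to zero in $L^2$ as $\delta\to0$. They therefore tend to zero weakly in $H^s$, and in norm in $\mathcal B$. So we can also require $\|f_j\|_{\mathcal B}\le2^{-j}$. ∎

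*Proof of Corollary 1.* Suppose first that the design distribution has finite support $X$. Once every site has been observed,
$$\hat f_n(x)=k(x,X)\big(k(X,X)+\lambda_n\operatorname{diag}(\hat p)^{-1}\big)^{-1}\bar Y,$$
where $\hat p$ holds the site frequencies and $\bar Y$ the average labels. By the law of large numbers, $\hat f_n(x)\to I_Xf(x)$ almost surely.

Let $P_1$ be uniform on $X^{(1)}$. Given $P_j$ with support $X^{(j)}$, choose $n_j>n_{j-1}$ so that $\hat f_{n_j}(x)\ge j-1$ with probability at least $1-2^{-j}$ under $P_j$. Set
$$P_{j+1}=(1-a_j)P_j+a_j\operatorname{Unif}(X^{(j+1)}),\qquad a_j=2^{-j}/n_j .$$
These distributions converge in total variation to a distribution $P$ that charges every point of $D$. Its distance from $P_j$ is at most $2^{1-j}/n_j$. So under $P$, we have $\hat f_{n_j}(x)\ge j-1$ with probability at least $1-3\cdot2^{-j}$. ∎

### B.4 Proof of Theorem 2

The idea is that bounded predictions control the norm needed to interpolate $f$ on certain curved surfaces. We move these surfaces toward the hyperplane geometrically fast, while the norm grows only linearly.

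The set $\mathcal G$ is invariant under rigid motions. So it suffices to treat the hyperplane $\{y_d=0\}$ near the origin. Take $x=e_d$ and $D=\Omega\setminus\{0,x,x^*\}$.

**Step 1: a uniform bound.** There is a finite $Y\subset D$ such that $\ell_X(f)$ is bounded over finite sets $Y\subset X\subset D$. Otherwise we could alternate between adding the next point of a dense sequence and extending the design to make $|\ell_X(f)|$ larger. That would contradict $\ell_{X_n}(f)\to f(x)-f(x^*)$.

Take $X_0\supset Y$, $g$, and $W$ from Lemma 4 and (2). For some $M<\infty$ and all finite $X_0\subset X\subset D$,
$$|\langle I_Xf,g\rangle_s|=|\ell_X(f)-\ell_{X_0}(f)|\le M .$$

**Step 2: interpolation on level sets.** Let $u\in H^s$ agree with $f$ on $X_0$, and let $A\in\mathbb R$. The set $E=\{y\in D:f(y)=u(y)+Ag(y)\}$ contains $X_0$. We claim there is $u'\in H^s$ with
$$u'=f\text{ on }E,\qquad\|u'\|_s^2\le\|u\|_s^2+2M|A|. \tag{5}$$
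For finite $X_0\subset X\subset E$, we have $I_Xu=I_Xf-AI_Xg$. Hence
$$\|u\|_s^2\ge\|I_Xu\|_s^2\ge\|I_Xf\|_s^2-2A\langle I_Xf,g\rangle_s\ge\|I_Xf\|_s^2-2M|A| .$$
Let $X$ increase to a dense subset of $E$, and take a weak limit of a subsequence of $I_Xf$. Since $f$ is continuous, the limit satisfies (5).

**Step 3: a transverse Lipschitz bound.** Since $\nu>1$, every $u\in H^s$ is Lipschitz with constant $C\|u\|_s$.

Take $(z,a)\in W$ with $z\ne0$ and $a\ne0$. Choose $u$ equal to $f$ on $X_0$ and to the constant $f(z,0)$ on $W$. We can do so with $\|u\|_s\le C$ uniformly in $z$. Set $A=(f(z,a)-f(z,0))/g(z,a)$. Then both $(z,0)$ and $(z,a)$ lie in $E$. By (2) and (5),
$$c_0|A||a|\le|u'(z,a)-u'(z,0)|\le C|a|(1+|A|)^{1/2}.$$
So $|A|\le C$, and $|f(z,a)-f(z,0)|\le C|a|$. By continuity this also holds at $z=0$. Hence there is $K$ such that, for every $u\in H^s$ and $(z,a)\in W$,
$$|(f-u)(z,a)-(f-u)(z,0)|\le K(1+\|u\|_s)|a|. \tag{6}$$

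**Step 4: iteration.** Let $u_0=I_{X_0}f$. Given $u_n$, write
$$R_n=\|u_n\|_s,\qquad b_n=\sup_{(z,0)\in W}|(f-u_n)(z,0)| .$$
Put $M'=M/c_0$. Choose $B>K$ so large that
$$\frac{b_0}{B-K}\le r_0,\qquad\frac{K(1+\sqrt{2M'B})}{B-K}\le\frac12 .$$
Obtain $u_{n+1}$ from (5), with $u=u_n$ and $A=B(1+R_n)/c_0$. Then $R_{n+1}^2\le R_n^2+2M'B(1+R_n)$. This gives both
$$R_{n+1}\le R_n+M'B+1,\qquad1+R_{n+1}\le(1+R_n)(1+\sqrt{2M'B}).$$

Assume inductively that $b_n\le b_0$, and set $\rho=b_n/((B-K)(1+R_n))\le r_0$. By (6) and (2),
$$|(f-u_n)(z,\pm\rho)|\le B(1+R_n)\rho\le A|g(z,\pm\rho)| .$$
The values $g(z,\pm\rho)$ have opposite signs. By the intermediate value theorem, $f-u_n-Ag$ has a zero $(z,a)$ with $|a|\le\rho$. If $z\ne0$, this zero lies in $E$, so $f=u_{n+1}$ there. Now (6) and continuity give
$$b_{n+1}\le K(1+R_{n+1})\rho\le b_n/2 .$$

**Step 5: conclusion.** Let $\chi\in C_c^\infty((-r_0,r_0)^{d-1})$. The function $\chi\cdot(u_{n+1}-u_n)(\cdot,0)$ has $L^2$ norm $O(2^{-n})$. By the trace bound, it has $H^{s-1/2}$ norm $O(n+1)$. By interpolation, these functions are summable in $H^t$ for $0\le t<s-1/2$. Their sum is $\chi\cdot(f-u_0)(\cdot,0)$, so $\chi f(\cdot,0)\in H^t(\mathbb R^{d-1})$. ∎

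### B.5 Proof of Theorem 3

We use the following result of Landau and Shepp (1970). If a countable centered Gaussian family is bounded with positive probability, then the supremum of its absolute values has finite expectation.

Take $D$ as in Proposition 1, and fix a finite symmetric $Y\subset D$. Index by the finite sets $X$ with $Y\subset X\subset D$. By reflection, $\sup_X|I_X\xi(x)|$ and $\sup_X|I_X\xi(x^*)|$ have the same law. If they were finite with positive probability, then $\mathbb E\sup_X|\ell_X(\xi)|$ would be finite.

This contradicts Proposition 1(b) as $\delta\to0$. For $s>3/2$, the lower bound there is $c\delta^{-(d-1)/2}$. For $s\le3/2$, we have $d=2$, and the bound is $c\delta^{\eta-\nu}$, which diverges for $\eta=\nu/2$.

There are countably many sets $Y$. So almost surely, $\sup_X|I_X\xi(x)|=\infty$ for all of them at once. On this event we build the design in stages. At stage $j$, add the $j$th point of $D$, symmetrize, and extend to a set $X$ with $|I_X\xi(x)|\ge j$. ∎

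### B.6 Proof of Theorem 4

**Upper bound.** We follow the strategy of Narcowich et al. (2006). We use the sampling inequality of Arcangéli et al. (2007): if $u\in H^s$ vanishes on a design in $\Omega$ with fill distance at most $h$, and $h$ is small enough, then
$$\|u\|_{L^p(\Omega)}\le Ch^{s-d/2+d/p}\|u\|_s\qquad(2\le p\le\infty).$$

Let $\|f\|_t\le1$. Split $f$ at scale $\delta=q$, and put
$$\tilde f=f^\flat+\sum_{y\in X}f^\sharp(y)\,\psi((\cdot-y)/q).$$
Then $\tilde f=f$ on $X$. By Lemmas 1 and 2,
$$\|\tilde f\|_s\le Cq^{t-s},\qquad\|f-\tilde f\|_{L^2}\le Cq^t,\qquad\|f-\tilde f\|_{L^\infty}\le Cq^{t-d/2}.$$
Write $f-I_Xf=(f-\tilde f)+(\tilde f-I_X\tilde f)$. The first term has $L^p$ norm at most $Cq^{t-d/2+d/p}$. By the sampling inequality, the second has $L^p(\Omega)$ norm at most $Ch^{s-d/2+d/p}q^{t-s}$. Both are within the claimed bound.

**Lower bound: the design.** Put $\varrho=h/(3\sqrt d)$, $\delta=2q/\varrho$, and $\tau=K\delta^{s-1/2}$, where $K$ is a constant chosen below. For $q/h$ small enough, $\delta\le1$ and $\tau\le1/2$. Let $Q=(-1,1)^d$, and let $S$ be the set of points of $Q$ on the two staggered lattices
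$$\delta\mathbb Z^{d-1}\times\{0\},\qquad(\delta\mathbb Z^{d-1}+\tfrac\delta2e_1)\times\{\tau\}.$$
The design
$$X=\varrho S\ \cup\ \big(\Omega\cap\varrho\{j\in\mathbb Z^d:|j|_\infty\ge2\}\big)$$
belongs to $\mathcal X(h,q)$.

**Lower bound: the design transmits a slope.** Fix $\chi\in C_c^\infty(Q)$ equal to one on $[-1/2,1/2]^d$. Put $G(y)=y_d\chi(y)$, and define $v$ by
$$v(y)=\big(I_X[G(\cdot/\varrho)]\big)(\varrho y).$$
Then $v=G$ on $S$. Write $|v|_s$ for the seminorm with weight $|\omega|^{2s}$. Since $\|G(\cdot/\varrho)\|_s\le C\varrho^{d/2-s}$, scaling gives $|v|_s\le C$.

We claim that $\|v\|_{L^2(Q)}\ge c$. We may assume $\|v\|_{L^2(Q)}\le1$.

We first check that $\|\chi v\|_s\le C$. The part of $v$ with $|\omega|\ge1$ has $H^s$ norm at most $C|v|_s$. The remaining part is bounded in $L^2(Q)$, and its derivatives of order $m\ge s$ are bounded in $L^2$ by $|v|_s$. It is therefore bounded in $H^m(Q)$. Multiplying both parts by $\chi$ gives the bound.

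The function $u=\chi(G-v)$ vanishes on both full lattices, and $\|u\|_s\le C$. Write $D_\tau w=(w(\cdot,\tau)-w(\cdot,0))/\tau$. Lemma 3(c) gives $\|D_\tau u\|_{L^2}\le C/K$. Also $D_\tau(\chi G)=\chi(\cdot,\tau)^2$ has $L^2$ norm at least one. Fix $r\in(3/2,s)$. By (1) and interpolation,
$$1\le\|D_\tau u\|_{L^2}+\|D_\tau(\chi v)\|_{L^2}\le C/K+C\|v\|_{L^2(Q)}^{1-r/s}.$$
Here $C$ does not depend on $K$. Taking $K=2C$ proves the claim.

**Lower bound: a small function with the same data.** Let $F=\sum_{y\in S}G(y)\psi((\cdot-y)/\delta)$ and $f=F(\cdot/\varrho)$. Then $f=G(\cdot/\varrho)$ on $X$, so $I_Xf=v(\cdot/\varrho)$. Lemma 1 gives $\|F\|_0\le C\delta^s$ and $\|F\|_t\le C\delta^{s-t}$. For small $\delta$, it follows that $\|F-v\|_{L^2(Q)}\ge c$. Rescaling and using $p\ge2$,
$$\|f-I_Xf\|_{L^p(\Omega)}\ge c\varrho^{d/p},\qquad\|f\|_t\le C\varrho^{d/2-t}\delta^{s-t}.$$
The ratio of these quantities has the claimed order. ∎

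### B.7 Proof of Theorem 5

We use the theorem of Bourdaud and Meyer (1991) and Oswald (1992): for $0<r<3/2$ and real-valued $w\in H^r$,
$$\|w_+\|_r\le C\|w\|_r. \tag{7}$$
Fix $d/2<\sigma<t_0<s<r<3/2$. For $i\ge0$, let $\Delta_i$ be the projection onto the frequencies with $2^i\le\langle\omega\rangle<2^{i+1}$.

**Lemma 5 (A Decomposition That Preserves Zeros).** *Every $u\in H^s$ can be written as $u=\sum_{j\ge0}u_j$ in $L^2$, where each $u_j\in H^r$ vanishes wherever $u$ does. With $b_j=\|u_j\|_0+2^{-jr}\|u_j\|_r$,*
$$\sum_j4^{jt}b_j^2\le C\|u\|_t^2\qquad\text{for all }t\in[t_0,s],$$
*where $C$ does not depend on $u$ or $t$.*

*Proof.* Let $w_j=\sum_{i\le j}\Delta_iu$, and put
$$c_j=2^{-j\sigma}\|u-w_j\|_\sigma+2^{-jr}\|w_j\|_r .$$
For each dyadic cube $Q$ of side $2^{-j}$, let $\psi_Q$ be the rescaled copy of a fixed nonnegative smooth bump, equal to one on $Q$. Define
$$\mu_j=\sum_Q\Big(\sup_Q|u-w_j|\Big)\psi_Q .$$
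Then $\mu_j\ge|u-w_j|$ everywhere. Lemmas 1 and 2 give $\|\mu_j\|_0+2^{-jr}\|\mu_j\|_r\le Cc_j$.

Now soft threshold $w_j$ at level $\mu_j$:
$$v_j=(w_j-\mu_j)_+-(-w_j-\mu_j)_+ .$$
Where $u=0$, we have $|w_j|\le\mu_j$, so $v_j=0$. Also $|u-v_j|\le2\mu_j$, so $v_j\to u$ in $L^2$. By (7), $2^{-jr}\|v_j\|_r\le Cc_j$.

Set $u_0=v_0$ and $u_j=v_j-v_{j-1}$. Then $b_j\le C(c_j+c_{j-1})$, with $c_{-1}=0$. Finally,
$$\sum_j4^{jt}c_j^2\le C\sum_i4^{it}\|\Delta_iu\|_0^2\Big(\sum_{j<i}4^{-(i-j)(t-\sigma)}+\sum_{j\ge i}4^{-(j-i)(r-t)}\Big)\le C\|u\|_t^2 .\qquad∎$$

*Proof of Theorem 5.* Let $0<\gamma\le\min(s-t_0,(r-s)/6)$ and $t=s-\gamma$. The constants below do not depend on $\gamma$ or $X$.

First take $f\in H^s$. Decompose $u=f-I_Xf$ by Lemma 5, and define the test function
$$v=\sum_j2^{-2\gamma j}u_j .$$
By interpolation, $\|u_j\|_s\le2^{js}b_j$, which is bounded in $j$. So the series converges in $H^s$, and $v$ vanishes on $X$.

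Let $\Lambda$ be the Fourier multiplier $\langle\omega\rangle$. We compare $v$ with $\Lambda^{-2\gamma}u$. Their difference is
$$e=v-\Lambda^{-2\gamma}u=\sum_j(2^{-2\gamma j}-\Lambda^{-2\gamma})u_j .$$
On the $i$th frequency shell,
$$|2^{-2\gamma j}-\langle\omega\rangle^{-2\gamma}|\le C\gamma(1+|i-j|)\,2^{2\gamma|i-j|}\,2^{-2\gamma j}.$$
Also $\|\Delta_iu_j\|_0\le b_j\min(1,2^{(j-i)r})$. Therefore
$$2^{i(s+\gamma)}\|\Delta_ie\|_0\le C\gamma\sum_ja_{i-j}\,2^{jt}b_j,\qquad a_n=(1+|n|)\,2^{2\gamma|n|+n(s+\gamma)}\min(1,2^{-nr}).$$
The sequence $(a_n)_{n\in\mathbb Z}$ is summable, uniformly over the allowed $\gamma$. Young's convolution inequality and Lemma 5 give
$$\|e\|_{s+\gamma}\le C_1\gamma\|u\|_t .$$
Fix $\gamma$ so that $C_1\gamma\le1/2$.

Since $v$ vanishes on $X$, it is orthogonal to $I_Xf$. So $\langle u,v\rangle_s=\langle f,v\rangle_s$. We also have $\langle u,\Lambda^{-2\gamma}u\rangle_s=\|u\|_t^2$ and $\|\Lambda^{-2\gamma}u\|_{s+\gamma}=\|u\|_t$. By the Cauchy–Schwarz inequality in frequency,
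$$\tfrac12\|u\|_t^2\le\langle u,v\rangle_s=\langle f,v\rangle_s\le\|f\|_t\|v\|_{s+\gamma}\le\tfrac32\|f\|_t\|u\|_t .$$
Thus $\|f-I_Xf\|_t\le3\|f\|_t$. For fixed $X$, the map $I_X$ is continuous on $H^t$, so the bound extends to all $f\in H^t$ by density.

Finally, $0<t-d/2<1$, so $H^t$ embeds in $C^{t-d/2}$. The error $f-I_Xf$ vanishes on $X$, which gives the pointwise bound. ∎
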